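# Nonnegative factorizations and randomized communication protocols: a one-step proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faenza, Fiorini, Grappe and Tiwary proved that the number of bits needed to compute a nonnegative matrix in expectation is the base-2 logarithm of its nonnegative rank, rounded up. We obtain both directions of this theorem from one identity at the root of the protocol tree. The identity gives more: the protocols on any fixed tree with $r$ leaves and positive height compute exactly the matrices of nonnegative rank at most $r$. We also give a short, self-contained proof of their second result, that low variance forces large size, which originally relied on the randomized lower bound for set disjointness.

## 1 Introduction

A polytope with many facets is sometimes a projection of a polyhedron with few, and optimization can then be carried out on the latter. The least number of facets of such a polyhedron is the *extension complexity* $\operatorname{xc}(P)$ of the polytope $P$. Yannakakis [16] identified this number with the nonnegative rank of the slack matrix of $P$, and bounded it from above using deterministic communication protocols.

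Faenza, Fiorini, Grappe and Tiwary [6] turned this bound into a characterization by allowing randomized protocols that are correct *in expectation*. Their main theorem [6, Theorem 2] states that the least complexity of such a protocol for a nonnegative matrix $S$ is $\lceil \lg \operatorname{rank}_+(S)\rceil$, where $\lg=\log_2$. Zhang [17] independently proved the analogous result for generating a bipartite distribution. More recently, Szusterman [15] gave a version for branching programs that counts paths instead of bits.

The proofs we know of consist of two separate arguments. The first writes the probability of each root-to-leaf path as a product, separates Alice's factors from Bob's, and absorbs the output into one of the two groups. The second normalizes a given factorization and builds a protocol from it, whose message is then encoded in a binary tree.

**Our contribution.**

- We replace the two arguments by one reversible inductive step (Section 4). It needs no path probabilities, no separate protocol for the converse, and no encoding of messages. The original proof is already short, and the gain is that one chain of equalities now does all the work. The same chain shows that the shape of the tree and the order of the speakers are irrelevant.
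- We determine the complexity of every nonnegative matrix. In rank one, the formula of [6] needs a small correction (Section 5.1).
- We prove the variance bound of [6] from first principles (Section 6), without invoking the theorem of Kalyanasundaram and Schnitger [8] and Razborov [12]. The main theorem does not depend on this part.

The ingredients of the main proof are familiar. Splitting a protocol at its root is a standard way to prove the rank lower bound of Mehlhorn and Schmidt [10], and Aprile and Faenza [1] use such a recursion to build formulations from deterministic protocols. Trading small probabilities for large outputs is the normalization used in [6]. Our observation is that this trade, made at each node, turns the recursion into an equality between sets of matrices.

## 2 Preliminary definitions

Fix nonempty finite sets $X$ and $Y$. Let $\mathcal R_r$ be the set of all sums of $r$ matrices of the form $ab^\top$, with $a\in\mathbb R_+^X$ and $b\in\mathbb R_+^Y$. Zero terms are allowed. The *nonnegative rank* $\operatorname{rank}_+(S)$ of $S\in\mathbb R_+^{X\times Y}$ is the least $r$ with $S\in\mathcal R_r$.

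Sums of sets of matrices are Minkowski sums. For a set $\mathcal C$ of matrices, we denote the set of its row rescalings by
$$
\mathcal D\,\mathcal C:=\{\operatorname{diag}(p)\,S : p\in\mathbb R_+^X,\ S\in\mathcal C\}.
$$
Directly from the definitions,
$$
\mathcal R_r+\mathcal R_s=\mathcal R_{r+s}
\qquad\text{and}\qquad
\mathcal D\,\mathcal R_r=\mathcal R_r. \tag{1}
$$

If a polytope $P$ has facet-defining inequalities $h_i\geqslant 0$ and vertices $v_j$, its *slack matrix* is $S(P)=(h_i(v_j))$. The following result is used only to restate the main theorem for polytopes.

**Theorem 1** (Yannakakis [16]). *Every polytope $P$ of dimension at least one satisfies $\operatorname{xc}(P)=\operatorname{rank}_+(S(P))$.*

## 3 Communication protocols

We use the model of [6], allowing for convenience trees that are not binary.

A *protocol* on a finite rooted tree $T$ assigns each node to Alice, who holds $x\in X$, or to Bob, who holds $y\in Y$. An execution starts at the root.

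- At an internal node of Alice, it moves to the $i$-th child with probability $p_i(x)$, where $p_i\in\mathbb R_+^X$ and $\sum_i p_i\leqslant\mathbf 1$. With the remaining probability it stops with output $0$.
- At a leaf of Alice, it stops with output $\Lambda(x)$, where $\Lambda\in\mathbb R_+^X$.

Bob's nodes work in the same way with $y$ in place of $x$. Each node has its own vectors $p_i$ or $\Lambda$.

The protocol *computes $S$ in expectation* if its expected output on every input $(x,y)$ is $S(x,y)$. Let $\mathcal E(T)$ be the set of matrices computed in this sense by protocols on $T$. For the one-node tree $\bullet$, the definition reads
$$
\mathcal E(\bullet)=\{a\mathbf 1^\top: a\in\mathbb R_+^X\}\cup\{\mathbf 1b^\top: b\in\mathbb R_+^Y\}\subseteq\mathcal R_1. \tag{2}
$$

The *complexity* of a protocol on a binary tree is the height of that tree. We write $c_{\min}(S)$ for the least complexity of such a protocol computing $S$ in expectation.

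## 4 Factorizations vs. trees

**Theorem 2.** *If $T$ is a rooted tree with $r$ leaves and positive height, then $\mathcal E(T)=\mathcal R_r$. Consequently,*
$$
c_{\min}(S)=\lceil\lg\operatorname{rank}_+(S)\rceil
$$
*whenever $\operatorname{rank}_+(S)\geqslant2$. If $\operatorname{rank}_+(S)\leqslant 1$, then $c_{\min}(S)$ is $0$ when $S(x,y)$ is a function of $x$ alone or of $y$ alone, and $1$ otherwise.*

*Proof.* We use induction on the height. Let $T_i$ be the subtrees at the children of the root, and let $T_i$ have $r_i$ leaves. Then $\mathcal D\,\mathcal E(T_i)=\mathcal R_{r_i}$. For a single node this follows from (2) and $\operatorname{diag}(a)\mathbf 1b^\top=ab^\top$, and otherwise from the induction hypothesis and (1).

Conditioning on the first move, the protocols in which Alice owns the root compute exactly the matrices
$$
\sum_i\operatorname{diag}(p_i)\,S_i
\qquad\text{with}\qquad
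S_i\in\mathcal E(T_i),\quad p_i\in\mathbb R_+^X,\quad \sum_ip_i\leqslant\mathbf 1 .
$$
The last constraint can be dropped, because dividing all the $p_i$ by a large constant and multiplying all outputs by that constant leaves the sum unchanged. So these matrices form the set
$$
\sum_i\mathcal D\,\mathcal E(T_i)=\sum_i\mathcal R_{r_i}=\mathcal R_r .
$$
Exchanging rows and columns gives the same set when Bob owns the root. Hence $\mathcal E(T)=\mathcal R_r$.

A binary tree of height at most $c$ has at most $2^c$ leaves, and the complete tree of height $c$ has exactly $2^c$. Thus, for every integer $c\geqslant1$, we have $c_{\min}(S)\leqslant c$ if and only if $\operatorname{rank}_+(S)\leqslant 2^c$. The case $c=0$ is (2). ∎

An extension of a polytope of positive dimension has at least two facets. Theorems 1 and 2 therefore give the characterization of [6] for polytopes, with no exceptional case.

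**Corollary 3.** *Every polytope $P$ of dimension at least one satisfies $c_{\min}(S(P))=\lceil\lg\operatorname{xc}(P)\rceil$.*

## 5 Examples

### 5.1 Matrices of rank one

The matrix $\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ has nonnegative rank one but depends on both inputs, so no tree of height zero computes it. The last clause of Theorem 2, which is absent from [6], is therefore forced by the definitions. In rank one, the protocol of [6] sends an empty message, but Alice still needs an internal node at which to decide whether to stop.

One may instead declare nodes with a single child to be free of charge. Theorem 2 then gives the formula for every nonzero matrix. Indeed, a binary tree with at most $c$ branching nodes on each root-to-leaf path has at most $2^c$ leaves, and the tree consisting of one edge computes all of $\mathcal R_1$.

### 5.2 Prescribed speakers

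The inductive step gives all of $\mathcal R_r$ for either owner of the root. The owners of all internal nodes can thus be fixed in advance. For instance, if $\operatorname{rank}_+(S)\geqslant 2$, then $c_{\min}(S)$ is attained by a protocol in which only Alice speaks, by one in which only Bob speaks, and by one in which they alternate.

## 6 Why low variance forces large size

Consider a protocol computing $S$ in expectation, with output $\xi_{x,y}$ on input $(x,y)$. As in [6], its *normalized variance* $\sigma^2$ is the largest variance of $\xi_{x,y}/S(x,y)$ over the inputs with $S(x,y)>0$. An *embedding* of set disjointness on $[n]=\{1,\dots,n\}$ in $S$ is a pair of maps $\alpha:2^{[n]}\to X$ and $\beta:2^{[n]}\to Y$ such that
$$
S(\alpha(A),\beta(B))=0\iff A\cap B=\varnothing .
$$

### 6.1 The set disjointness matrix

Bounds like the next lemma are known [3, 4, 5], and we claim only a convenient proof. The random splitting of the coordinates comes from Razborov [12] and Bar-Yossef et al. [2]. The estimate for one coordinate is a total variation bound, in the spirit of Kamath, Price and Woodruff [9]. In place of entropy we use the exponential moment estimate that underlies the level-1 inequality (see [11]).

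**Lemma 1.** *Let $M$ be a nonnegative matrix indexed by the subsets of $[n]$, with $M(A,B)=1$ if $A\cap B=\varnothing$ and $M(A,B)\leqslant1/2$ if $|A\cap B|=1$. Then $\operatorname{rank}_+(M)\geqslant e^{n/128}$.*

*Proof.* Write $M(A,B)=\sum_{k=1}^r f_k(A)g_k(B)$ with $f_k,g_k\geqslant0$. Let $U$ be a uniformly random subset of $[n]$. Put $\varepsilon_i=-1$ if $i\in U$ and $\varepsilon_i=1$ otherwise. For $D\subseteq[n]$, define
$$
w_k=f_k(U\cap D)\,g_k(U\setminus D),\qquad d_{k,i}(D)=\mathbb E_U[\varepsilon_iw_k].
$$
Since $U\cap D$ and $U\setminus D$ are disjoint, $\sum_kw_k=1$.

Fix $i$ and a set $D$ not containing $i$. Let $a_k$ and $a_k'$ be the averages of $f_k(A)$ and $f_k(A\cup\{i\})$ over $A\subseteq D$. Let $b_k$ and $b_k'$ be the averages of $g_k(B)$ and $g_k(B\cup\{i\})$ over $B\subseteq[n]\setminus(D\cup\{i\})$. The hypotheses give $\sum_ka_kb_k=1$ and $\sum_ka_k'b_k'\leqslant1/2$. By independence of the coordinates of $U$,
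$$
2d_{k,i}(D\cup\{i\})=(a_k-a_k')\,b_k,\qquad 2d_{k,i}(D)=a_k\,(b_k-b_k').
$$
All nonnegative reals satisfy $ab-a'b'\leqslant|a-a'|\,b+a\,|b-b'|$. Indeed, if $b'\geqslant b$, the left side is at most $(a-a')b$. If $b'<b$, write it as $(a-a')b'+a(b-b')$. Summing over $k$ gives
$$
\sum_k|d_{k,i}(D\cup\{i\})|+\sum_k|d_{k,i}(D)|\geqslant\frac14 .
$$
Thus, for each $i$, the average of $\sum_k|d_{k,i}(D)|$ over all $D\subseteq[n]$ is at least $1/8$. We may therefore fix a set $D$ with $\sum_{k,i}|d_{k,i}(D)|\geqslant n/8$.

Choose $s_{k,i}\in\{-1,1\}$ with $s_{k,i}d_{k,i}(D)=|d_{k,i}(D)|$, and put $L_k=\sum_is_{k,i}\varepsilon_i$. Then $\mathbb E_U\sum_kw_kL_k\geqslant n/8$, and each $L_k$ is a sum of $n$ independent uniform signs. By Jensen's inequality, $w_k\leqslant1$, and $\cosh z\leqslant e^{z^2/2}$,
$$
e^{n/64}\leqslant\mathbb E_U\sum_kw_ke^{L_k/8}\leqslant\sum_k\mathbb E_U\,e^{L_k/8}=r\,(\cosh\tfrac18)^n\leqslant r\,e^{n/128}.
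$$
Hence $r\geqslant e^{n/128}$. ∎

The variance bound now follows by repetition, as in [6]. Göös and Watson [7] use the same kind of amplification.

**Theorem 4.** *Suppose that set disjointness on $[n]$, $n\geqslant1$, embeds in $S$. Consider a protocol of complexity $c$ computing $S$ in expectation. If its output is nonzero with probability at least $p>0$ whenever $S(x,y)>0$, then $c\geqslant np/300$. In particular,*
$$
c\geqslant\frac{n}{300(1+\sigma^2)}\geqslant\frac{n(1-\sigma^2)}{300}.
$$

*Proof.* Let $N(x,y)=\Pr[\xi_{x,y}=0]$. At the leaves, replace zero outputs by $1$ and nonzero outputs by $0$. At each internal node, send the stopping probability to a new leaf with output $1$. The resulting protocol computes $N$ and has at most $3^c$ leaves. So $\operatorname{rank}_+(N)\leqslant3^c$ by Theorem 2, or by (2) if $c=0$.

Let $t=\lceil1/p\rceil\leqslant2/p$ and $M(A,B)=N(\alpha(A),\beta(B))^t$. Expanding the power shows that $\operatorname{rank}_+(M)\leqslant3^{ct}$. If $A$ and $B$ are disjoint, the original output is nonnegative with mean zero, so $M(A,B)=1$. Otherwise $M(A,B)\leqslant(1-p)^t<1/2$. Lemma 1 gives $ct\ln3\geqslant n/128$, and hence $c\geqslant np/(256\ln3)\geqslant np/300$.

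Finally, if $S(x,y)>0$, then $\eta=\xi_{x,y}/S(x,y)$ has mean $1$. By Cauchy–Schwarz,
$$
1\leqslant\Pr[\eta\neq0]\;\mathbb E[\eta^2]\leqslant\Pr[\eta\neq0]\,(1+\sigma^2).
$$
So we may take $p=1/(1+\sigma^2)$. ∎

### 6.2 The spanning tree and perfect matching polytopes

For completeness, we give slight variants of the two embeddings of [6]. The descriptions of these polytopes for the complete graph $K^\ell$ are due to Edmonds (see [14]).

**Corollary 5.** *A protocol of normalized variance $\sigma^2$ that computes in expectation the slack matrix of the spanning tree polytope of $K^\ell$, or of its perfect matching polytope for even $\ell$, has complexity $\Omega(\ell/(1+\sigma^2))$.*

*Proof.* The first slack matrix has a row for each vertex set $U$ with $2\leqslant|U|\leqslant\ell-1$. The slack of a spanning tree is the number of components it induces on $U$, minus one. For $2n+2\leqslant\ell$, choose distinct vertices $\rho,z,u_1,v_1,\dots,u_n,v_n$. Let $\alpha(A)=\{\rho,z\}\cup\{v_i:i\in A\}$. The tree $\beta(B)$, rooted at $\rho$, makes $v_i$ a child of $u_i$ for $i\in B$ and makes every other non-root vertex a child of $\rho$. The slack is $|A\cap B|$.

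The second slack matrix has a row for each odd set $U$ with $3\leqslant|U|\leqslant\ell-3$, up to complementation. The slack of a perfect matching is the number of its edges leaving $U$, minus one. For $4n+6\leqslant\ell$, choose $n$ disjoint quadruples $\{u_i,u_i',v_i,v_i'\}$. Fix a perfect matching of the remaining vertices, and let $W$ consist of three of them, two of which are matched together. Let $\alpha(A)=W\cup\{u_i,u_i':i\in A\}$. The matching $\beta(B)$ extends the fixed one by $u_iv_i,\,u_i'v_i'$ for $i\in B$ and by $u_iu_i',\,v_iv_i'$ for $i\notin B$. The slack is $2|A\cap B|$.

In both cases Theorem 4 applies with $n=\Omega(\ell)$. ∎

## 7 Concluding remarks

For perfect matchings, Rothvoss [13] has since proved that the extension complexity is $2^{\Omega(\ell)}$. By Corollary 3, $\Omega(\ell)$ bits are then needed whatever the variance. For spanning trees the variance does matter. The protocol in [6] uses $O(\lg\ell)$ bits and has normalized variance $\ell-2$, while Corollary 5 shows that every protocol with $O(\lg\ell)$ bits has normalized variance $\Omega(\ell/\lg\ell)$.
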